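# Adversarially Robust Hypothesis Transfer from Black-Box Models: Query Complexity and Vector Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarially robust hypothesis transfer, a learner adapts frozen auxiliary models to a task that is attacked at test time. Existing guarantees let the learner compute optimal attacks on these models. We determine what is possible when it can only query their values and derivatives. We consider binary classification in $\mathbb R^d$ with additive attacks from a symmetric convex body $V$. The predictor may be randomized, and it competes with the best robust risk $L^*$ of a transferred model under a larger body $U\supseteq 2V$.

The query complexity is governed by the vector balancing constant $b$ of $V$ into $U$. With $O(\log^2 n)\exp(\tilde O(b^2))$ non-adaptive queries for each of $n$ examples, and no attack algorithm, we learn a norm-bounded kernel correction together with the weights of bounded auxiliary models. For every smooth, non-negative, non-increasing margin loss, the excess robust risk is $O(\sqrt{L^*/n}+1/n)$, up to logarithms of $n$ and of the number of queries. Conversely, $\exp(\tilde\Omega(b))$ queries are necessary in the worst case, whatever the sample size. This holds even if the learner may query at test time and one of two auxiliary models is perfectly robust.

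For $\ell_p$ balls with fixed $p$ and radius ratio $\kappa\ge4$, both exponents are of order $d/\kappa^{\min\{p,2\}}$. For no norm is the exponent below order $d/\kappa^2$.

## 1. Introduction

Most deployed predictors are adapted from models that someone else trained. Hypothesis transfer learning (HTL) formalizes this practice (Kuzborskij & Orabona, 2017). The learner receives auxiliary hypotheses $f_1,\dots,f_k$ and fits

$$h+f_\beta,\qquad f_\beta=\sum_{j=1}^k\beta_jf_j,$$

where $h$ is a simple correction. Without an adversary, the auxiliary hypotheses can be arbitrary black boxes, since it suffices to evaluate them once per example.

Wang & Arora (2024) introduced the adversarially robust version of this problem. They study adversarial regularized empirical risk minimization (A-RERM) and proximal stochastic adversarial training (PSAT), seeking fast rates when the auxiliary combination is already robust. Both algorithms maximize the loss exactly over the perturbation set, for a model that contains the auxiliary networks. Their paper ends by asking for a practical algorithm with a better dependence on the perturbation size.

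In practice, a learner sees values and gradients of the auxiliary models, and a failed search for an attack proves nothing. We therefore ask: *if some transferred model is robust, how much of its robustness can be recovered with a given number of queries?* We let the comparator withstand perturbations in a convex body $U$, and let the attacker use a smaller body $V$. Our contributions are as follows.

In Section 3, we give an algorithm that never computes an attack. It trains on a random grid around each example and predicts with the max–min value of the fitted model on a fresh grid. It attains an optimistic rate for possibly non-convex losses, and it learns $\beta$ as well as $h$. Its query cost is polynomial in $1/\omega$, where $\omega$ measures how well a distribution on $U/2$ can overlap with all of its translates by $V$.

In Section 4.1, we show that overlap is also necessary, up to a constant dilation of $U$. If no distribution has large overlap, then minimax duality produces smooth auxiliary hypotheses that defeat every learner with few queries. This covers gradient-based adversarial training and adaptive test-time defenses.

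In Section 4.2, we relate overlap to the vector balancing constant $b$ of discrepancy theory. For $2V\subseteq U$, *quasi-polynomially many queries suffice if and only if $b$ is polylogarithmic in $d$*. The table lists the logarithm of the query complexity at constant accuracy, up to additive constants. Here $\kappa\ge4$, $p$ is fixed, and tildes hide powers of $\log d$.

| Comparator withstands | Attacker uses | Log of query complexity |
|---|---|---|
| any $U\supseteq2V$ | any $V$ | between $\tilde\Omega(b)$ and $\tilde O(b^2)$ |
| $\kappa V$ | any $V$ | $\Omega(d/\kappa^2)$ |
| $\kappa B_p$, $2\le p\le\infty$ | $B_p$ | $\Theta(d/\kappa^2)$ |
| $\kappa B_p$, $1\le p\le2$ | $B_p$ | $\Theta(d/\kappa^p)$ |
| $4B_\infty$ | $B_2$ | $O(1)$ |

### 1.1. Related Work

**Robust Generalization Guarantees.** VC classes are robustly learnable (Montasser et al., 2019), as are classes of finite fat-shattering dimension (Attias & Hanneke, 2023). Montasser (2026) obtained a sample complexity linear in the VC dimension, and Hanneke & Shaeiri (2026) obtained the optimal rates. These learners call a robust empirical risk minimizer. We study the cost of doing without such an oracle when the model contains a black box. Our statistical analysis uses the known device of covering an enlarged sample, as in Mustafa et al. (2022), and the optimistic rates of Srebro et al. (2010).

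**Tolerance and Smoothing.** Ashtiani et al. (2020) study certification under a query budget. The closest earlier result is that of Ashtiani et al. (2023), who introduced learning against a comparator with a larger radius. In our notation, their perturb-and-smooth learner has a sample overhead of $\exp(O(d/\kappa))$.

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) has been applied to frozen models (Salman et al., 2020), and its Gaussian certificate already suggests our upper bound for $\ell_2$. The barriers of Blum et al. (2020) and Yang et al. (2020) concern smoothing methods, whereas ours concern all query algorithms. Our hard instances resemble undetectable backdoors (Goldwasser et al., 2022), but they must also survive any test-time defense.

**Discrepancy and Convex Geometry.** We use the Gaussian characterization of vector balancing due to Dadush et al. (2018) and the rounding argument of Lovász et al. (1986). Obtaining partial colorings from a measure-preserving walk is an idea of Liu et al. (2022). We also recall a link between nearly translation-invariant densities and balancing in Guo et al. (2026), which we do not use. The cosine density in Appendix B appears in Kindler et al. (2008). The exponent $\max\{1/2,1/p\}$ also governs random partitions of $\ell_p^d$ (Naor, 2024).

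## 2. Problem Setup

**Notation.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from a distribution $\mathcal D$. A *body* is a compact convex set with non-empty interior that is symmetric about the origin. We write $\|\cdot\|_U$ for the norm with unit ball $U$, and $B_p$ for the unit $\ell_p$ ball. For a probability measure $\mu$, let $\mu_v$ be the law of $u+v$ with $u\sim\mu$, and write $|\mu\wedge\nu|=1-\mathrm{TV}(\mu,\nu)$. The letters $c,C$ denote positive absolute constants. We make the usual measurability assumptions on suprema.

**Assumption 1.** The loss $\phi:\mathbb R\to[0,\infty)$ is non-increasing and $H$-smooth. It need not be convex.

**Adversarial Attacks.** The robust risk of a possibly randomized predictor $\Gamma$ under a body $V$ is

$$L_V(\Gamma)=\mathbb E_{(x,y)\sim\mathcal D}\ \sup_{v\in V}\ \mathbb E_\Gamma\,\phi\big(y\,\Gamma(x+v)\big).$$

The attacker is computationally unrestricted and knows everything except the coins used for the current prediction. For deterministic predictors this is the usual robust risk. The *robust error* is the same quantity for $\phi(t)=\mathbf 1[t\le0]$.

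### 2.1. Robust Transfer from Black-Box Hypotheses

Write $\mathrm f=(f_1,\dots,f_k)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of a known kernel $K$.

**Assumption 2.** For all $x$, we have $K(x,x)\le1$ and $\|\mathrm f(x)\|_2\le F$.

Given initial weights $\beta_0$, the class of transferred models is

$$\mathcal G=\{h+f_\beta:\ \|h\|_{\mathcal H}\le\tau,\ \|\beta-\beta_0\|_2\le\rho\}.$$

The choice $\rho=0$ fixes the weights, as in Wang & Arora (2024). Set

$$\Lambda=\tau+\rho F,\qquad M=\phi(-\Lambda-F\|\beta_0\|_2),\qquad L^*=\inf_{g\in\mathcal G}L_U(g).$$

The loss of every $g\in\mathcal G$ is at most $M$ everywhere.

A *query* at a point returns $\mathrm f$ and all of its derivatives there. A *$Q$-query learner* receives a sample and makes adaptive queries. It then receives a test input, may make further adaptive queries, and outputs a real number. It makes at most $Q$ queries in total. Its computation and the form of its predictor are unrestricted. Our upper bounds use function values only.

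### 2.2. Overlap and Vector Balancing

**Definition** (Overlap)**.** For bodies $U,V$, let

$$\omega(U,V)=\max_{\mu}\ \inf_{v\in V}\ |\mu\wedge\mu_v|,$$

where $\mu$ ranges over probability measures on $U$. The proof of Lemma B.1 shows that the maximum is attained.

**Definition** (Vector balancing constant)**.** Let $\mathrm{vb}(V,U)$ be the least $b$ such that every finite sequence $v_1,\dots,v_N\in V$ has signs $\epsilon_i\in\{\pm1\}$ with $\|\sum_i\epsilon_iv_i\|_U\le b$.

**Theorem 2.1** (Dadush et al., 2018)**.** For all bodies $U,V\subset\mathbb R^d$ there is an invertible matrix $A$ such that $V\subseteq AB_2$ and, for a standard Gaussian vector $Z$,

$$\big(\mathbb E\|AZ\|_U^2\big)^{1/2}\le C\log^{5/2}(2d)\,\mathrm{vb}(V,U).$$

## 3. Robust Generalization Guarantees without Attacks

Fix a probability measure $\mu$ on $U/2$ such that $|\mu\wedge\mu_v|\ge\omega>0$ for all $v\in V$. The best choice gives $\omega=\omega(U/2,V)$.

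### 3.1. Max–Min Smoothing

Draw $u_1,\dots,u_m,u_1',\dots,u_m'$ independently from $\mu$. They define a random *grid* $T=\{u_i+u_j':i,j\le m\}\subseteq U$. For a function $g$, define a randomized predictor and a surrogate risk by

$$g^\sharp(z)=\max_{i\le m}\ \min_{j\le m}\ g(z+u_i+u_j'),\qquad L_{\rm grid}(g)=\mathbb E_{x,y,T}\ \phi\Big(\min_{u\in T}y\,g(x+u)\Big).$$

Each prediction uses a fresh grid.

**Lemma 3.1.** Let $\phi\ge0$ be non-increasing, and let $g$ be any function whose loss is at most $M$ everywhere. Then

$$L_V(g^\sharp)-Me^{-m\omega}\ \le\ L_{\rm grid}(g)\ \le\ L_U(g).$$

The idea is that the grid around an attacked input can be coupled to share a whole row with a grid around the clean input. It can equally be coupled to share a whole column. One good row bounds a max–min value from below, and one good column bounds it from above. A majority vote would need most of the noisy points to be good, whereas here a small overlap is enough.

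### 3.2. Generalization and Excess Robust Risk

Given an i.i.d. sample $(x_t,y_t)_{t\le n}$, draw independent grids $T_1,\dots,T_n$ and query $\mathrm f$ on each set $x_t+T_t$. Let

$$\widehat L(g)=\frac1n\sum_{t=1}^n\phi\Big(\min_{u\in T_t}y_t\,g(x_t+u)\Big),\qquad \widehat g\in\operatorname*{argmin}_{g\in\mathcal G}\widehat L(g).$$

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold. Let $n\ge3$, $\delta\in(0,1)$ and $m=\lceil\log n/\omega\rceil$, and set

$$\varepsilon_n=\frac{H\Lambda^2\log^5(n)\log(nm)+M\log(n/\delta)}{n}.$$

With probability at least $1-\delta$,

$$L_V(g^\sharp)\le\widehat L(g)+C\Big(\sqrt{\widehat L(g)\,\varepsilon_n}+\varepsilon_n\Big)\quad\text{for all }g\in\mathcal G,$$

and

$$L_V(\widehat g^{\,\sharp})\le L^*+C\Big(\sqrt{L^*\varepsilon_n}+\varepsilon_n\Big).$$

The algorithm makes $m^2$ non-adaptive queries per training example and per prediction.

The first bound is a certificate. Its right side can be computed from stored values of $\mathrm f$, while its left side covers every attack in $V$.

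The second bound has the optimistic form sought by Wang & Arora (2024). Since $L^*\le L_U(f_{\beta_0})$, a robust initialization gives the fast rate. The comparison differs from theirs because the comparator faces $U$. Section 4 shows that this relaxation is necessary.

For convex $\phi$, finding $\widehat g$ is a convex program in $nm^2+k$ variables. Appendix B gives explicit choices of $\mu$.

## 4. Query Complexity of Robust Transfer

### 4.1. A Lower Bound for Every Learner

For a loss $\phi\ge0$, let $\phi_0=\inf_t\frac12(\phi(t)+\phi(-t))$ be the risk of guessing a uniformly random label. For the robust error, $\phi_0=1/2$.

**Theorem 4.1.** Let $V\subseteq U$ be bodies and let $\eta>\omega(U+3V,V)$. Fix a sample size $n$, a loss $\phi\ge0$, and a $Q$-query learner with $Q\ge1$. Let $\Gamma$ denote its predictor.

(a) There are a finitely supported $\mathcal D$ and smooth $f_1,f_2:\mathbb R^d\to[-1,1]$ with the following properties. One of $f_1,f_2$ equals $y$ on $x+U$ for every $(x,y)$ in the support of $\mathcal D$, and yet

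$$\mathbb E\,L_V(\Gamma)\ge\phi_0\,(1-3Q\eta).$$

(b) If instead $\eta>(2\omega(9U,V))^{1/J}$ with $J=\lceil\log_2(2d)\rceil$, then (a) holds with $f_1,f_2$ that are 18-Lipschitz for $\|\cdot\|_V$.

(c) Under the hypothesis of (a), half of that lower bound holds with a single smooth auxiliary hypothesis $f:\mathbb R^d\to[-2,2]$. In this case there is a constant $s\in\{\pm1\}$ such that $y(f+s)\ge1$ on $x+U$ throughout the support.

Part (c) shows that the difficulty remains when $\beta$ is fixed and only a bias term is learned.

To state the matching upper bound, call an instance *realizable* if it has two smooth auxiliary hypotheses with values in $[-1,1]$, one of which almost surely equals $y$ on $x+U$. Let $Q^*(U,V)$ be the least $Q\ge1$ for which some $Q$-query learner, with some sample size, has expected robust error at most $1/4$ under $V$ on every realizable instance.

**Theorem 4.2.** For all bodies $U,V$,

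$$\frac1{6\,\omega(U+4V,V)}\ \le\ Q^*(U+V,V)\ \le\ \frac{32}{\omega(U,V)}.$$

Choosing between two models therefore costs the inverse overlap. By Theorem 3.2, the full transfer problem costs only about the square of this per example, after a constant dilation of $U$.

### 4.2. The Geometry of Overlap

**Theorem 4.3.** Let $V\subseteq U$ be bodies and let $b=\mathrm{vb}(V,U)$. Then

$$\tfrac18\exp\big(-Cb^2\log^5(2d)\big)\ \le\ \omega(U,V)\ \le\ 8\exp\big(-cb/\log(2d)\big).$$

**Theorem 4.4.** Let $\kappa\ge2$.

(a) For every body $V$, we have $\omega(\kappa V,V)\le2\exp(-d/(32\kappa^2))$.

(b) Let $1\le p\le\infty$ and $q=\min\{p,2\}$. For a constant $C_p$ depending only on $p$,

$$\tfrac18\exp(-C_p\,d/\kappa^q)\ \le\ \omega(\kappa B_p,B_p)\ \le\ 4\exp\big(-d/(100\kappa^q)\big).$$

(c) We have $\omega(2B_\infty,B_2)\ge1/8$.

Together these give our main conclusion.

**Corollary 4.5.** Let $2V\subseteq U$ and $b=\mathrm{vb}(V,U)$. Then

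$$c\exp\big(cb/\log(2d)\big)\ \le\ Q^*(U,V)\ \le\ C\exp\big(Cb^2\log^5(2d)\big).$$

If $U=\kappa V$, then $Q^*\ge c\exp(cd/\kappa^2)$. If moreover $V$ is an $\ell_p$ ball and $\kappa\ge4$, then

$$c\exp(cd/\kappa^q)\le Q^*\le C\exp(C_p'\,d/\kappa^q).$$

After a change of constants and multiplication by $\log^2n$, both upper bounds also hold for the query count $m^2$ of Theorem 3.2.

For $\ell_p$ attacks, a polynomial budget thus loses a factor of order $(d/\log d)^{1/q}$ in radius. The gap between $b$ and $b^2$ cannot be closed in terms of $b$ alone. For $\ell_1$ we have $b\asymp d/\kappa$, and the exponent has order $b$. For $\ell_2$ we have $b\asymp\sqrt d/\kappa$, and the exponent has order $b^2$.

Finally, suppose that the comparator and the learner face the same attack.

**Corollary 4.6.** Let $U=V$ be the ball of radius $\alpha$ in any norm, let $\phi$ be the logistic loss, and let $0<G\alpha\le18$. Consider any learner with

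$$1\le Q\le c\,G\alpha\exp\big(cd/\log(2d)\big)$$

queries and any sample size. There is an instance with two $G$-Lipschitz auxiliary hypotheses on which its expected robust risk exceeds that of the better one by at least $G\alpha/144$.

The PSAT bound of Wang & Arora (2024) contains an additive term of order $\alpha$. Their bound concerns the generalization gap. Corollary 4.6 shows that, for the excess risk, such a term is unavoidable with few queries. Its order is tight, because selecting a hypothesis by clean risk loses at most $G\alpha$ plus sampling error.

## 5. Conclusion and Discussion

We characterized the query complexity of robust hypothesis transfer under additive attacks from symmetric convex bodies. Up to a constant dilation, either a noise distribution with large overlap exists and max–min smoothing transfers robustness at an optimistic rate, or every learner with few queries fails. The vector balancing constant separates the two cases up to logarithms.

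The lower bounds are worst-case statements about queries. They do not cover learners that analyze the weights of a network, or attackers that are themselves query-limited. Open directions include identifying network structures that evade the barrier and treating attacks that are not translations.

## A. Missing Proofs in Section 3

*Proof of Lemma 3.1.* The right inequality holds because $T\subseteq U$.

For the left inequality, fix $(x,y)$ and $v\in V$. A maximal coupling gives a pair $(u,\tilde u)$ with both marginals equal to $\mu$ and $\Pr(u+v=\tilde u)\ge\omega$.

Suppose $y=+1$. Take independent copies $(u_i,\tilde u_i)$ of this pair, independent of the $u_j'$. Except with probability $e^{-m\omega}$, some index $i_0$ has $u_{i_0}+v=\tilde u_{i_0}$. Then

$$g^\sharp(x+v)\ge\min_jg(x+\tilde u_{i_0}+u_j')\ge\min_{i,j}g(x+\tilde u_i+u_j').$$

Suppose $y=-1$. Couple the $u_j'$ instead. Except with probability $e^{-m\omega}$, some $j_0$ has $u_{j_0}'+v=\tilde u_{j_0}'$. Then

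$$g^\sharp(x+v)\le\max_ig(x+u_i+\tilde u_{j_0}')\le\max_{i,j}g(x+u_i+\tilde u_j').$$

In both cases, $y\,g^\sharp(x+v)\ge\min_{u\in\tilde T}y\,g(x+u)$ for a grid $\tilde T$ with the same law as $T$. On the exceptional event the loss is at most $M$, because $g^\sharp(x+v)$ is a value of $g$. Hence

$$\mathbb E\,\phi(y\,g^\sharp(x+v))\le\mathbb E_T\,\phi\Big(\min_{u\in T}y\,g(x+u)\Big)+Me^{-m\omega}.$$

The right side does not depend on $v$. Take the supremum over $v$ and average over $(x,y)$. □

**Theorem A.1** (Srebro et al., 2010, Theorem 1)**.** Let $\mathcal F$ be a class of real functions, and let

$$\mathfrak R_n=\sup_{z_1,\dots,z_n}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\Big|\sum_t\sigma_tf(z_t)\Big|$$

be its worst-case Rademacher complexity. Suppose the loss is non-negative, $H$-smooth in the prediction for every label, and at most $M$ on $\mathcal F$. Put $e_n=H\mathfrak R_n^2\log^3n+M\log(n/\delta)/n$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

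$$L(f)\le\widehat L(f)+C\Big(\sqrt{\widehat L(f)e_n}+e_n\Big),$$

and every empirical minimizer has risk at most $L^\circ+C(\sqrt{L^\circ e_n}+e_n)$, where $L^\circ=\inf_{\mathcal F}L$.

*Proof of Theorem 3.2.* The triples $(x_t,y_t,T_t)$ are i.i.d. Define

$$a(x,y,T)=\min_{u\in T}y\,f_{\beta_0}(x+u),\qquad\Delta_g(x,y,T)=\min_{u\in T}y\,g(x+u)-a(x,y,T).$$

Regard $\Delta_g$ as the prediction and $a$ as the label, with loss $\phi(\Delta_g+a)$. We have $|\Delta_g|\le\Lambda$ and $|a|\le F\|\beta_0\|_2$, so this loss is at most $M$. The corresponding risk is $L_{\rm grid}(g)$.

We cover $\{\Delta_g\}$ by a standard perceptron argument (cf. Zhang, 2002). Write $g-f_{\beta_0}=\langle w,\Psi(\cdot)\rangle$ with

$$w=\big(h/\tau,\ (\beta-\beta_0)/\rho\big),\qquad\Psi(x)=\big(\tau K(x,\cdot),\ \rho\,\mathrm f(x)\big),$$

omitting any block whose radius is zero. Then $\|w\|^2\le2$ and $\|\Psi(x)\|\le\Lambda$.

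Fix $n$ triples, which involve at most $nm^2$ points, and fix $\gamma>0$. Start from $w'=0$. While one of these points $\xi$ has $|\langle w-w',\Psi(\xi)\rangle|>\gamma$, add $\pm\gamma\Psi(\xi)/\Lambda^2$ to $w'$, using the sign of that inner product. Each step decreases $\|w-w'\|^2$ by at least $\gamma^2/\Lambda^2$. The process therefore ends at one of at most $(2nm^2+1)^{2\Lambda^2/\gamma^2}$ vectors.

A minimum is 1-Lipschitz in the supremum norm, so these vectors give a $\gamma$-cover of $\{\Delta_g\}$ on the $n$ triples. The class contains zero. Dudley's entropy integral over $[\Lambda/\sqrt n,\Lambda]$ then gives

$$\mathfrak R_n\le C\Lambda\log n\,\sqrt{\log(nm)/n}.$$

Apply Theorem A.1, whose $e_n$ is at most $C\varepsilon_n$. By Lemma 3.1, $L_V(g^\sharp)\le L_{\rm grid}(g)+M/n$ and $\inf_{\mathcal G}L_{\rm grid}\le L^*$. Both claims follow. □

## B. Missing Proofs in Section 4

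We begin with the object dual to a noise distribution.

**Definition** (Separator)**.** An *$\eta$-separator* for $(W,V)$ is a random pair $(v,\theta)$, with $v\in V$ and $\theta:\mathbb R^d\to[0,1]$, such that

$$\mathbb E\big[\theta(u)+1-\theta(u+v)\big]\le\eta\qquad\text{for every }u\in W.$$

**Lemma B.1.** Let $W,V$ be bodies and let $J=\lceil\log_2(2d)\rceil$.

1. If an $\eta$-separator exists, then $\omega(W,V)\le\eta$.
2. If $\eta>\omega(W,V)$, then there is an $\eta$-separator that takes finitely many values and has $\theta$ smooth.
3. If $\eta>(2\omega(2W+V,V))^{1/J}$, then there is such a separator in which $\theta$ is also 2-Lipschitz for $\|\cdot\|_V$.

*Proof.* We use the identity

$$|\mu\wedge\nu|=\inf_\theta\Big(\int\theta\,d\mu+\int(1-\theta)\,d\nu\Big),\tag{1}$$

where $\theta$ ranges over Borel functions with values in $[0,1]$. By density in $L^1(\mu+\nu)$, smooth $\theta$ give the same infimum. Part 1 follows by integrating the separator inequality against any $\mu$ on $W$.

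Let $\Theta$ be the class of smooth $[0,1]$-valued functions in part 2, and its 2-Lipschitz subclass in part 3. Set

$$\omega_\Theta=\max_\mu\ \inf_{v\in V,\ \theta\in\Theta}\int\big[\theta(u)+1-\theta(u+v)\big]\,d\mu(u).$$

The probability measures on $W$ form a weakly compact convex set, on which the infimum is upper semicontinuous. The maximum is therefore attained. Sion's minimax theorem, applied to this set and the convex hull of the integrands, gives for every $\eta>\omega_\Theta$ a finite convex combination of integrands that is at most $\eta$ on $W$. This is a separator with $\theta\in\Theta$. In part 2, identity (1) gives $\omega_\Theta=\omega(W,V)$.

For part 3, it remains to show that $\omega(2W+V,V)\ge\omega_\Theta^J/2$. Let $\mu$ attain $\omega_\Theta$. Apply Kantorovich–Rubinstein duality to the metric $\min\{1,2\|u-u'\|_V\}$; mollification shows that smooth test functions suffice. For each $v\in V$, we obtain a pair $(u,\tilde u)$ with marginals $\mu$ such that

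$$\Pr(u+v-\tilde u\in V/2)\ge\omega_\Theta.$$

Let $\nu^J$ be uniform on $V$. For $j=J-1,\dots,0$, let $\nu^j$ be the convolution of $\nu^{j+1}$ with the law of $2^{-j}u$. Put

$$\Omega_j=\inf_{v\in2^{-j}V}|\nu^j\wedge\nu^j_v|.$$

The set $V\cap(V+v)$ contains $v/2+(1-\|v\|_V/2)V$, so $\Omega_J\ge(1-\frac1{2d})^d\ge\frac12$. By (1), $|\cdot\wedge\cdot|$ is jointly concave, and it is invariant under a common translation. Mixing over the coupling above, scaled by $2^{-j}$, therefore gives $\Omega_j\ge\omega_\Theta\Omega_{j+1}$. Finally, $\nu^0$ is supported on $2W+V$. □

*Proof of Theorem 4.1.* Let $W=U+3V$. Lemma B.1 gives a smooth $\eta'$-separator for $(W,V)$ with some $\eta'<\eta$. In case (b) it is 2-Lipschitz, because $2W+V\subseteq9U$.

**The instance.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $U+V$, is supported in $U+2V$, and is 2-Lipschitz for $\|\cdot\|_V$. Such a function is obtained by clipping $\frac32-2\,\mathrm{dist}_V(\cdot,U+V)$ to $[0,1]$ and mollifying within $V/4$. Fix also a smooth 4-Lipschitz $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$.

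Draw a uniform sign $s$. Independently for $j\le N$, draw $x_j$ uniformly from $[-R,R]^d$, a uniform sign $y_j$, and a copy $(v_j,\theta_j)$ of the separator. Put $z_j=x_j+v_j$ and $\chi_j(\xi)=\chi(\theta_j(\xi-x_j))$. Let $\mathcal D$ be uniform on the pairs $(x_j,y_j)$, and define

$$\mathrm f(\xi)=\sum_{j=1}^N\Big[y_j(1,1)\,\psi(\xi-x_j)\big(1-\chi_j(\xi)\big)+sy_j(1,-1)\,\psi(\xi-z_j)\,\chi_j(\xi)\Big].\tag{2}$$

The $j$-th summand is supported in $(x_j+W)\cap(z_j+W)$.

Call the instance *valid* if the sets $x_j+W$ are pairwise disjoint. In a valid instance, both coordinates of $\mathrm f$ lie in $[-1,1]$. On $x_j+U$, both factors $\psi$ in the $j$-th summand equal 1. Hence $f_1=y_j$ there if $s=1$, and $f_2=y_j$ there if $s=-1$. In case (b), the product rule bounds the Lipschitz constant of each coordinate by $2+2\cdot4\cdot2=18$.

**A simulation.** Let $I$ be the set of indices in the training sample and let $t$ be the test index. The attacker presents $z_t$. We condition on the indices and assume $t\notin I$, which has probability at least $1-n/N$. Define

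$$\mathrm f^0(\xi)=\sum_{i\in I}y_i(1,1)\,\psi(\xi-x_i)+sy_t(1,-1)\,\psi(\xi-z_t).$$

Run the learner with the same sample, test input and coins, but answer its queries from $\mathrm f^0$. Its queries and its output $\Gamma^0$ are then functions of the *view*

$$\mathcal V=\big(\text{coins},\ (x_i,y_i)_{i\in I},\ z_t,\ sy_t\big).$$

For a simulated query $\xi$, the functions $\mathrm f$ and $\mathrm f^0$ agree on a neighborhood of $\xi$ unless one of the following occurs:

1. For some $i\in I$, we have $\xi-x_i\in W$ and $\theta_i(\xi-x_i)\ge1/3$.
2. We have $\xi-z_t\in W$ and $\theta_t\big((\xi-z_t)+v_t\big)\le2/3$.
3. For some $j\notin I\cup\{t\}$, we have $\xi\in x_j+W$.

Let $R\to\infty$ with $N$ fixed. With probability $1-o(1)$, the view has two properties. First, the sets $x_i+W$ for $i\in I$, together with $z_t+W$, are pairwise disjoint. Second, $z_t+V\subseteq[-R,R]^d$.

Condition on such a view. Each $(v_i,\theta_i)$ with $i\in I$ still has the law of the separator. So does $(v_t,\theta_t)$, because the density of $x_t$ is constant on $z_t-V$. A given $\xi$ lies in at most one of the disjoint sets. By Markov's inequality, events 1 and 2 thus have total conditional probability at most $3\eta'$. Event 3 has conditional probability at most $N\operatorname{vol}(W)/(2R)^d=o(1)$.

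Let $E$ be the event that the instance is valid and that none of events 1–3 occurs for any simulated query. A union bound gives $\Pr(E)\ge1-3Q\eta'-o(1)$. On $E$, induction over the queries shows that the real and simulated runs coincide.

**The loss.** Both $E$ and $\Gamma^0$ are determined by $\mathcal V$ and $(x_j,v_j,\theta_j)_{j\le N}$. The sign $y_t$ is uniform and independent of all these variables, because $s$ is uniform. Therefore

$$\mathbb E\big[\phi(y_t\Gamma(z_t))\mathbf 1_{\rm valid}\big]\ge\mathbb E\big[\phi(y_t\Gamma^0)\mathbf 1_E\big]\ge\phi_0\Pr(E).$$

Removing the conditioning on $t\notin I$ costs a factor of at most $1-n/N$. Since $\eta'<\eta$, we can take $N$ and then $R$ large enough to make the bound at least $\phi_0(1-3Q\eta)$. Some valid instance has at least this expected loss, which proves (a) and (b).

**Part (c).** In (2), replace $y_j(1,1)$ by $2y_j$ and $sy_j(1,-1)$ by $y_j-s$. Make the same changes in $\mathrm f^0$. On $x_j+U$ we then have

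$$y_j(f+s)=(1-\chi_j)(2+y_js)+\chi_j\ge1.$$

The view now contains $y_t-s$ in place of $sy_t$. Conditionally on $y_t-s=0$, which has probability $1/2$, the sign $y_t$ is uniform and the argument is unchanged. □

*Proof of Theorem 4.2.* Apply Theorem 4.1(a) to the robust error, with $U+V$ in place of $U$. It gives $\frac12(1-3Q^*\eta)\le\frac14$ for every $\eta>\omega(U+4V,V)$, which is the lower bound.

For the upper bound, let $\mu$ attain $\omega=\omega(U,V)>0$. Take $m=\lceil3/\omega\rceil$ and $n=7$. For each training example, query $m$ fresh points $x+u_i$ with $u_i\sim\mu$. Discard any hypothesis $f$ that has $yf(x+u_i)\le0$ at one of them.

On a test input $z$, query $m$ fresh points $z+u_i$. Output the sign of a surviving hypothesis that has the same nonzero sign at all of them. The robust hypothesis always qualifies and is correct, since $z+u_i\in x+U+V$.

Let $\pi(x,y)$ be the probability that the example $(x,y)$ would discard the other hypothesis, and let $\bar\pi=\mathbb E\,\pi$. That hypothesis survives with probability $(1-\bar\pi)^n$. By the coupling in Lemma 3.1, for each $z\in x+V$ it is wrong at all $m$ test points with probability at most $\pi(x,y)+e^{-m\omega}$. The expected robust error is thus at most

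$$\bar\pi(1-\bar\pi)^7+e^{-3}\le\tfrac18+e^{-3}<\tfrac14.$$

The number of queries is $8m\le32/\omega$. □

The upper bound in Theorem 4.3 needs two lemmas. The first trades attack size for overlap.

**Lemma B.2.** Let $r\ge1$ be an integer. If $\omega(U+V,V/r)<1/16$, then $\omega(U,V)\le2^{1-r}$.

*Proof.* Take $r$ independent copies $(v_l,\theta_l)$ of a $\frac1{16}$-separator for $(U+V,V/r)$. Let $E_l$ be the set on which $\theta_l$ exceeds an independent uniform threshold in $[0,1]$. For each fixed $u\in U+V$, both $\Pr(u\in E_l)$ and $\Pr(u+v_l\notin E_l)$ are at most $1/16$.

Put $v=\sum_lv_l\in V$ and

$$E=\Big\{\xi:\ \xi-\sum_{j>l}v_j\in E_l\ \text{ for at least }r/2\text{ indices }l\Big\}.$$

Fix $u\in U$. Given the copies with index greater than $l$, the point $u-\sum_{j>l}v_j$ is a fixed point of $U+V$. It lies in $E_l$ with conditional probability at most $1/16$. A union bound over sets of indices gives

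$$\Pr(u\in E)\le2^r16^{-r/2}=2^{-r}.$$

For $\xi=u+v$, the $l$-th tested point is $(u+\sum_{j<l}v_j)+v_l$. Given the copies with index less than $l$, it lies outside $E_l$ with conditional probability at most $1/16$. Hence $\Pr(u+v\notin E)\le2^{-r}$ as well. Thus $(v,\mathbf 1_E)$ is a $2^{1-r}$-separator for $(U,V)$, and Lemma B.1 applies. □

**Lemma B.3.** If $\omega(W,V)\ge1/16$, then $\mathrm{vb}(V,W)\le4(16\log d+1)$.

*Proof.* Let $\mu$ attain the overlap. For $v\in V$, put $\nu=\mu\wedge\mu_{-v}$, so that $\nu\le\mu$ and $\nu_v\le\mu$. Consider the Markov step that moves $u$ to $u+v$ with probability $\frac12\frac{d\nu}{d\mu}(u)$, moves it to $u-v$ with probability $\frac12\frac{d\nu_v}{d\mu}(u)$, and otherwise stays. This step exchanges the masses $\nu/2$ and $\nu_v/2$, so it preserves $\mu$. Started from $\mu$, it chooses a move with probability $|\nu|\ge1/16$.

Given $v_1,\dots,v_N\in V$, start from $\mu$ and perform these steps in order. Both endpoints lie in $W$ almost surely. Hence some $\epsilon\in\{0,\pm1\}^N$ has at least $N/16$ nonzero entries and satisfies $\sum_i\epsilon_iv_i\in2W$.

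Repeat this on the vectors that remain unsigned. If $N\le d$, none remain after $\lfloor16\log d\rfloor+1$ rounds. Every sequence of at most $d$ vectors therefore has a signed sum of norm at most $D=2(16\log d+1)$.

For arbitrary $N$, take an extreme point $t$ of the non-empty polytope

$$\Big\{t\in[0,1]^N:\ \sum_i(2t_i-1)v_i=0\Big\}.$$

At most $d$ of its coordinates are fractional. Approximate them by multiples of $2^{-j_0}$. For $j=j_0,\dots,1$, move the coordinates that are odd multiples of $2^{-j}$ by $\pm2^{-j}$, following a signing of their vectors with norm at most $D$. This changes $\sum_i(2t_i-1)v_i$ by at most $2^{1-j}D$ in norm, and the process ends in $\{0,1\}^N$. Letting $j_0\to\infty$ gives a full signing of norm at most $2D$. □

For lower bounds on overlap, we use the following consequence of the Cauchy–Schwarz inequality. For densities $\mu,\nu$,

$$|\mu\wedge\nu|\ge\tfrac12\Big(\int\sqrt{\mu\nu}\Big)^2.\tag{3}$$

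**Lemma B.4.** Let $V\subseteq U$. Suppose a probability density $\varphi$ satisfies $\int_{U/2}\varphi\ge1/2$ and

$$\varphi(u+v/2)\,\varphi(u-v/2)\ge e^{-a}\varphi(u)^2\qquad\text{for all }u\in\mathbb R^d,\ v\in V.$$

Then $\omega(U,V)\ge e^{-a}/8$.

*Proof.* Let $\mu$ be $\varphi$ conditioned on $U$, so that $\mu\ge\varphi$ on $U$. For $u\in U/2$ and $v\in V$, both points $u\pm v/2$ lie in $U$. Hence $\int\sqrt{\mu\mu_v}\ge e^{-a/2}\int_{U/2}\varphi\ge e^{-a/2}/2$. Now apply (3). □

*Proof of Theorem 4.3.* Take $A$ from Theorem 2.1, and let $\ell=(\mathbb E\|AZ\|_U^2)^{1/2}$. Let $\varphi$ be the density of $AZ/(4\ell)$. Markov's inequality gives $\int_{U/2}\varphi\ge1/2$. For $v\in V$,

$$\varphi(u+v/2)\,\varphi(u-v/2)=\varphi(u)^2\exp\big(-4\ell^2\|A^{-1}v\|_2^2\big)\ge e^{-4\ell^2}\varphi(u)^2.$$

Lemma B.4 now gives the lower bound. In particular, $\omega=\omega(U,V)$ is positive.

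For the upper bound, let $r=\lceil\log_2(4/\omega)\rceil$. Then $\omega>2^{1-r}$, so Lemma B.2 gives $\omega(U+V,V/r)\ge1/16$. Since $U+V\subseteq2U$, Lemma B.3 yields

$$b\le8r(16\log d+1)\le8\log_2(8/\omega)\,(16\log d+1).$$

Rearranging completes the proof. □

*Proof of Theorem 4.4.* **Part (a).** Rescale so that $\operatorname{vol}V=\operatorname{vol}B_2$. Convolution does not decrease overlap. After enlarging $\kappa$ by an arbitrarily small amount, we may therefore assume that $\mu$ has a density. With $E_t=\{\mu>t\}$,

$$|\mu\wedge\mu_v|=\int_0^\infty\operatorname{vol}\big(E_t\cap(E_t+v)\big)\,dt.$$

Let $E_t^*$ be the centered Euclidean ball with the volume of $E_t$. Its radius $r$ is at most $\kappa$. The Riesz rearrangement inequality (Lieb & Loss, 2001, Theorem 3.7) gives

$$\int_V\operatorname{vol}\big(E_t\cap(E_t+v)\big)\,dv\le\int_{B_2}\operatorname{vol}\big(E_t^*\cap(E_t^*+v)\big)\,dv.$$

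The last intersection lies in a ball of radius $(r^2-\|v\|_2^2/4)_+^{1/2}$. Its volume is thus at most $\operatorname{vol}(E_t)\exp(-d\|v\|_2^2/(8\kappa^2))$. All but a fraction $2^{-d}$ of $B_2$ has $\|v\|_2\ge1/2$. Since $\int_0^\infty\operatorname{vol}(E_t)\,dt=1$, the average of $|\mu\wedge\mu_v|$ over $V$ is at most $e^{-d/(32\kappa^2)}+2^{-d}$. This proves (a).

**Upper bound in (b).** For $p\ge2$, use (a). For $p<2$, let $s=\lfloor d/(16(2\kappa)^p)\rfloor$. The claim is trivial if $s=0$. Otherwise, let $I$ be a uniformly random set of $s$ coordinates, and put

$$v=s^{-1/p}\mathbf 1_I,\qquad E=\{u:\ u_j>s^{-1/p}/2\text{ for at least }s/2\text{ indices }j\in I\}.$$

A fixed $u\in\kappa B_p$ has at most $(2\kappa)^ps\le d/16$ coordinates with $|u_j|\ge s^{-1/p}/2$. Each of the events $u\in E$ and $u+v\notin E$ requires $I$ to contain at least $s/2$ of these coordinates. Each therefore has probability at most $2^s16^{-s/2}=2^{-s}$. By Lemma B.1,

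$$\omega(\kappa B_p,B_p)\le2^{1-s}\le4\cdot2^{-d/(64\kappa^p)}\le4e^{-d/(100\kappa^p)}.$$

**Lower bound in (b), $p\le2$.** Let $\varphi\propto\exp(-\|u\|_p^p/\sigma^p)$ with $\sigma^p=(\kappa/2)^p/(2d)$. Then $\mathbb E\|u\|_p^p=d\sigma^p/p$, so $\|u\|_p\le\kappa/2$ with probability at least $1/2$. The scalar inequality $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$ shows that Lemma B.4 applies with $a=2^{1-p}/\sigma^p=4d/\kappa^p$.

**Lower bound in (b), $2<p<\infty$.** Let $\varphi$ be the density of $\sigma Z$ with $\sigma=\kappa/(4\sqrt p\,d^{1/p})$. Then $\mathbb E\|\sigma Z\|_p\le\kappa/4$. Since $\|v\|_2^2\le d^{1-2/p}$ on $B_p$, Lemma B.4 applies with $a=d^{1-2/p}/(4\sigma^2)=4pd/\kappa^2$.

**The case $p=\infty$, and part (c).** Let $\zeta(t)=\kappa^{-1/2}\cos(\pi t/(2\kappa))$ on $[-\kappa,\kappa]$, and let $\zeta=0$ elsewhere. Then $\int\zeta^2=1$ and $\int(\zeta')^2=\pi^2/(4\kappa^2)$. For $|s|\le1\le\kappa/2$,

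$$\int\zeta(t)\zeta(t-s)\,dt=1-\tfrac12\|\zeta-\zeta(\cdot-s)\|_{L^2}^2\ge1-\frac{\pi^2s^2}{8\kappa^2}\ge\exp\Big(-\frac{\pi^2s^2}{4\kappa^2}\Big).$$

The density $\mu(u)=\prod_j\zeta(u_j)^2$ is supported on $\kappa B_\infty$. By (3), for all $v\in B_\infty$,

$$|\mu\wedge\mu_v|\ge\tfrac12\exp(-5\|v\|_2^2/\kappa^2).$$

This gives (b) for $p=\infty$. Taking $\kappa=2$ and $v\in B_2$ gives (c). □

*Proof of Corollary 4.5.* Since $2V\subseteq U$, we have $U+3V\subseteq3U$ and $U/2+V\subseteq U$. Enlarging $U$ cannot decrease $\omega$ and cannot increase $Q^*$. Theorems 4.1(a) and 4.2 therefore give

$$\frac1{6\,\omega(3U,V)}\le Q^*(U,V)\le\frac{32}{\omega(U/2,V)}.$$

In Theorem 3.2 we can take $m\le2\log n/\omega(U/2,V)$. Now apply Theorems 4.3 and 4.4, using $\mathrm{vb}(V,tU)=b/t$. □

*Proof of Corollary 4.6.* Let $\gamma=G\alpha/18\le1$. Apply Theorem 4.1(b) to the learner that multiplies every query answer by $\gamma$ and then runs the given learner. The hypotheses $\gamma f_1,\gamma f_2$ are $G$-Lipschitz, and the better one has robust risk $\phi(\gamma)\le\log2-\gamma/4$. For the logistic loss, $\phi_0=\log2$.

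By Theorem 4.4(a), $(2\omega(9V,V))^{1/J}\le4e^{-d/(2592J)}$, so we may take $\eta=5e^{-d/(2592J)}$. The expected excess risk is at least $\gamma/4-3Q\eta$. This is at least $\gamma/8=G\alpha/144$ whenever $Q\le(\gamma/120)\,e^{d/(2592J)}$. □
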